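# PAC Portfolios with Risk Constraints: Two Arms Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

We study risk-constrained PAC bandits in which the learner may return a *portfolio*, that is, a convex combination of the arms' rewards. The goal is a nearly maximal mean, subject to the $\tau$-quantile of the reward being at least $\beta$. This quantile depends on the joint distribution of the arms, which a learner that pulls one arm per round never observes. We determine what such a learner can safely achieve, and at what cost. For arbitrary marginals and any target mean, we construct one joint distribution under which no portfolio reaching the target has a better quantile than a certain two-arm portfolio has under every joint distribution. Thus no safe learner gains from a third arm. We then show that the minimax sample complexity for $K$ $\sigma$-sub-Gaussian arms is $\Theta\big(K(\sigma^2/\epsilon_\mu^2+\tau/\epsilon_\rho^2)\ln(1/\delta)\big)$, the same as for selecting a single arm. For bounded arms, we also prove a lower-bound that applies to every instance. A second algorithm matches it up to constant factors, a small change of the parameters, and two additive terms, one free of $K$ and one free of $\delta$.

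## 1 Introduction

In the *PAC bandit* problem, a learner samples from $K$ unknown distributions, one per round, until it can name an arm whose mean is within $\epsilon$ of the best with confidence $1-\delta$. In the worst case this takes $\Theta(K\epsilon^{-2}\ln(1/\delta))$ rounds (Even-Dar *et al.* 2006; Mannor and Tsitsiklis 2004). An arm with a high mean may still pay badly too often, so (David *et al.* 2018) added the requirement that a quantile of the returned arm exceed a threshold. Other constraints have since been considered (Katz-Samuels and Scott 2019; Hou *et al.* 2023).

David *et al.* end by observing that a risk constraint makes convex combinations of arms useful. For example, let one arm always pay $0.1$, let another pay $0$ or $1$ with equal probability, and require a reward of at least $0.01$ with high probability. Only the first arm is acceptable by itself. Yet putting weight $0.9$ on the second arm keeps the guarantee and raises the mean from $0.1$ to $0.46$. Work on constrained *mixed arms* (Carlsson *et al.* 2024; Tang *et al.* 2024) treats lotteries over arms, where the constraints are linear in the weights. The quantile of a portfolio is not linear in the weights, and it is not even determined by the distributions that the learner can sample.

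In this paper, we ask **how much a bandit learner can safely gain by diversifying, and how many extra samples this costs.** Our answer is that it can gain exactly what two arms offer, at no extra cost in the worst case.

The question leads to the worst-case quantile of a sum with given marginals. There is a formula for two summands (Makarov 1981; Rüschendorf 1982), but evaluation is NP-hard in general (Haus 2015). It is known that unknown dependence favors concentrated portfolios for subadditive, comonotone-additive risk measures (Pflug and Pohl 2018), a class that excludes quantiles. The closest results to ours are those of (Liu and Liu 2026), which extend (Chen *et al.* 2022). They obtain concentration for quantiles when the marginals have monotone tail densities. There, a formula of (Blanchet *et al.* 2025) makes the worst-case quantile convex in the weights, so it is maximized at an extreme point. This convexity fails for general marginals. Our argument needs no shape assumption. It also yields a single worst joint distribution, which is what a bound on randomized learners requires. Our contributions are as follows.

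**1)** We prove that the trade-off between mean and quantile has a saddle point whose portfolio uses at most two arms, and deduce a ceiling on the mean that any safe learner can deliver (Section 3.1). We also show that one additional linear constraint can force the use of all $K$ arms.

**2)** We determine the minimax sample complexity up to universal constants (Sections 3.2 and 4.1). Restricted to single arms, our algorithm also improves the worst-case bound of (David *et al.* 2018). It removes the logarithms of $K$ and of the accuracies, and gains a factor $\tau$ in the risk term.

**3)** For arbitrary distributions on $[0,1]$, we prove a lower-bound for every instance and a nearly matching upper-bound (Sections 3.3 and 4.2). The general results of (Degenne and Koolen 2019) are asymptotic, and concern parametric arms and finitely many answers. Ours hold at fixed $\delta$, for nonparametric arms and a continuum of answers.

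## 2 Problem Formulation

There are $K\ge2$ arms, whose reward vector $X$ has an unknown joint law $\pi$ with marginals $\nu=(\nu_1,\dots,\nu_K)$. Arm $k$ has CDF $F_k$ and finite mean $\mu_k$. We write $\Pi(\nu)$ for the set of all joint laws with these marginals. A *portfolio* is a probability vector $w\in\mathbb R^K$. It pays $w\cdot X$ and has mean $\mu_w=w\cdot\mu$.

**Definition 1.** *For $0<t<1$, let $q_k(t)=\inf\{x:F_k(x)\ge t\}$, and let $q_{w,\pi}(t)$ be the same quantile of $w\cdot X$ under $\pi$. A portfolio $w$ is $t$-safe under $\pi$ if $q_{w,\pi}(t)\ge\beta$. It is $t$-feasible if it is $t$-safe under every $\pi\in\Pi(\nu)$. We set*
$$M_\nu(t)=\sup\{\mu_w: w\text{ is $t$-feasible}\},\qquad \sup\emptyset=-\infty .$$

The learner is given a threshold $\beta$, a risk level $\tau<1/2$, accuracies $\epsilon_\mu\in(0,1)$ and $\epsilon_\rho\in(0,\tau]$, and a confidence parameter $\delta\in(0,1/8]$. Our $\tau$ is $1-\alpha$ in the notation of (David *et al.* 2018). Each pull of arm $k$ returns a fresh independent sample from $\nu_k$. The learner stops after $T=\sum_kT_k$ pulls, where $T_k$ counts the pulls of arm $k$, and returns a portfolio $w$.

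We consider instances with $M_\nu(\tau)>-\infty$. A learner is *$(\epsilon_\mu,\epsilon_\rho,\delta)$-correct* for a class of arms if, under every joint law $\pi$ of such an instance from the class, it stops almost surely and, with probability at least $1-\delta$,
$$w\text{ is }(\tau+\epsilon_\rho)\text{-safe under }\pi\qquad\text{and}\qquad \mu_w\ge M_\nu(\tau)-\epsilon_\mu .$$
Safety is required only under the true law. Corollary 3 will show that $M_\nu$ is nevertheless the right benchmark.

A *pair* is a portfolio $v=\lambda\mathbf e_a+(1-\lambda)\mathbf e_b$ with $a\ne b$ and $\lambda\in[0,1]$. We call $a$ and $b$ its arms, even if one weight is zero, and define
$$S_t(v)=\sup_{0<u<t}\big[\lambda q_a(u)+(1-\lambda)q_b(t-u)\big].\tag{1}$$
By left-continuity, $S_t(\mathbf e_a)=q_a(t)$. Both $S_t$ and $M_\nu(t)$ are nondecreasing in $t$.

Finally, for arms on $[0,1]$, let $\mathcal B(\nu_k,r)$ be the set of laws $\nu_k'$ on $[0,1]$ with $\mathrm{KL}(\nu_k,\nu_k')\le r$. Our instance-dependent complexity is
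$$C_\nu(t,x,y)=\inf\Big\{\sum_k\frac1{r_k}\;:\;r_k>0,\ \ M_{\nu'}(t)\le M_\nu(t+y)+x\ \text{ for all }\nu'\in\prod_k\mathcal B(\nu_k,r_k)\Big\}.\tag{2}$$
The radii $r_k$ play the role of squared gaps. Without a risk constraint, the best $r_k$ is the divergence needed to lift the mean of arm $k$ above $\max_l\mu_l+x$.

## 3 Lower Bounds

We first bound the risk that a portfolio with a given mean must carry. We then bound the sample complexity, in the worst case and on each instance.

### 3.1 Lower-Bound on the Risk of a Portfolio

**Theorem 2.** *Fix arbitrary marginals $\nu$ with finite means, and $t\in(0,1)$.*

*(i) Every pair $v$ satisfies $q_{v,\pi}(t)\ge S_t(v)$ for all $\pi\in\Pi(\nu)$.*

*(ii) Let $m\le\max_k\mu_k$, and let $\mathcal W_m$ be the set of portfolios with mean at least $m$. There are a pair $v^*\in\mathcal W_m$ and a law $\pi^*\in\Pi(\nu)$ such that*
$$q_{w,\pi^*}(t)\ \le\ S_t(v^*)\ \le\ q_{v^*,\pi}(t)\qquad\text{for all }w\in\mathcal W_m,\ \pi\in\Pi(\nu).$$

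*Proof.* Part (i) is the bound of Makarov and Rüschendorf. If $z<S_t(v)$, we can write $z=\lambda x+(1-\lambda)y$ with $x<q_a(u)$ and $y<q_b(t-u)$ for some $u$. Then $\mathbb P(v\cdot X\le z)\le F_a(x)+F_b(y)<t$, so $q_{v,\pi}(t)\ge z$.

Their bound is attained when the lower tails of the two arms are oppositely ordered. In general this cannot be arranged for all pairs at once. However, the pairs that matter in (ii) form a bipartite graph.

Call arm $k$ *high* if $\mu_k\ge m$ and *low* otherwise. The polytope $\mathcal W_m$ is a simplex cut by one half-space. Hence each of its extreme points is a high arm, or a pair of one high and one low arm. Let $v^*$ maximize $S_t$ over these finitely many points. With $U$ uniform on $(0,1)$, let $\pi^*$ be the law of
$$X_k=\begin{cases}q_k(t-U)&\text{if $k$ is low and }U<t,\\ q_k(U)&\text{otherwise.}\end{cases}$$
Reflecting the interval $(0,t)$ preserves the uniform law, so $\pi^*\in\Pi(\nu)$.

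On the event $\{U<t\}$, every extreme point $v$ satisfies $v\cdot X\le S_t(v)\le S_t(v^*)$, by (1). Taking convex combinations, $w\cdot X\le S_t(v^*)$ on this event for every $w\in\mathcal W_m$. The event has probability $t$, which gives the first inequality. The second is (i). □

**Corollary 3.** *We have*
$$M_\nu(t)=\sup\{\mu_v: v\text{ is a pair and }S_t(v)\ge\beta\}.\tag{3}$$
*Moreover, suppose that under each $\pi\in\Pi(\nu)$, the output $w$ of a learner is $t$-safe with probability at least $1-\delta$. Then $\mu_w\le M_\nu(t)$ with probability at least $1-\delta$, however many samples the learner takes.*

*Proof.* A pair with $S_t(v)\ge\beta$ is feasible by Theorem 2(i). If $w$ is feasible, part (ii) with $m=\mu_w$ gives such a pair with mean at least $\mu_w$. This proves (3).

Now let $M_\nu(t)<m\le\max_k\mu_k$. By (3), $S_t(v^*)<\beta$, so no portfolio in $\mathcal W_m$ is safe under $\pi^*$. The law of the output depends only on $\nu$, and therefore $\mathbb P(\mu_w\ge m)\le\delta$. This is trivial for $m>\max_k\mu_k$. Let $m$ decrease to $M_\nu(t)$. □

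One might expect from (3) that each further linear constraint adds one arm, as in linear programming. This is false, even if the constraint only prescribes a minimum holding of one arm.

**Proposition 4.** *Let $K\ge4$, $t\in(0,1)$ and $\beta=0$. There are finitely supported marginals and a number $m$ such that the set $\{w\in\mathcal W_m: w_K\ge1/3\}$ contains a $t$-feasible portfolio, and every $t$-feasible portfolio in this set has $K$ positive weights.*

*Proof.* Let $d=K-2$, and let $z\in\mathbb R^d$ be a probability vector whose coordinates are linearly independent over $\mathbb Q$. Fix an integer $J\ge2+\max_k1/z_k$ and put $N=(2J)!$. We specify the marginals of an auxiliary vector $Y$:

- For $k\le d$, $Y_k$ is uniform on $\{-1/z_k,0,1/z_k\}$.
- $Y_{K-1}$ is uniform on $\{1,\dots,N\}$.
- $Y_K$ has the law of $-V-B$, where $V$ is uniform on $\{1,\dots,N\}$ and $B$ is an independent Bernoulli$(5/6)$ variable.

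For a probability vector $x\in\mathbb R^d$, let $w^x=(x,1,1)/3$. We claim that some coupling makes $w^x\cdot Y<0$ almost surely if and only if $x\ne z$.

If $x=z$, then $3w^x\cdot Y$ is an integer with mean $-5/6$, so it cannot always be negative.

If $x\neq z$, some ratio $x_k/z_k$ is not an integer, because $\sum_k(x_k/z_k-1)z_k=0$. Take $Y_1,\dots,Y_d$ independent and let $Z=\sum_{k\le d}x_kY_k$. Then $Z$ is symmetric, and it is a non-integer with probability at least $1/3$. So $-\lfloor Z\rfloor-1$ has mean at least $-5/6$. Lowering it to $-J$ with a suitable probability gives an integer variable $W$ with $|W|\le J$, $\mathbb EW=-5/6$ and $Z+W<0$.

It remains to realize $W$ as $Y_{K-1}+Y_K$. Among the mixtures of its conditional laws on $\{W\ge0\}$ and $\{W\le-1\}$, one has mean $0$ and one has mean $-1$. The law of $W$ mixes these two with weights $1/6$ and $5/6$. Thus $W=D-B$, where $D$ has mean zero given $B$. Given $B$, the law of $D$ is a mixture of the point mass at $0$ and of mean-zero laws on sets $\{i,-j\}$ with $i+j\le2J$. Such a two-point law is that of $V'-V$, where $V'$ is obtained from $V$ by a cyclic shift by $i$ within consecutive blocks of length $i+j$. Taking $Y_{K-1}=V'$ and $Y_K=-V-B$ proves the claim.

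Now let $R$ bound all $|Y_k|$. Set $Y'_k=Y_k+2R$ for $k\le d$ and $Y_k'=Y_k-R$ otherwise, so that $w^x\cdot Y'=w^x\cdot Y$. Arm $k$ pays a sample of $Y_k'$ with probability $t$, and a large constant $c_k$ otherwise. Choose the constants so that all means are equal, except that $\mu_{K-1}$ is larger. Take them so large that $w^z\cdot X\ge0$ whenever some $X_k=c_k$. Let $m=\mu_{w^z}$.

If the event $\{w^z\cdot X<0\}$ had probability at least $t$, it would coincide almost surely with each event $\{X_k\ne c_k\}$. Conditioning on it would contradict the claim. So $w^z$ is feasible.

Conversely, any $w$ in the set has $w_{K-1},w_K\ge1/3$. Let $s=w_{K-1}+w_K-2/3$. If $w$ has a zero weight, choose $x$ with the same zero coordinate and with $x_k/3\ge w_k$ for all $k\le d$. Then $x\ne z$ and $\|w-w^x\|_1=2s$. The coupling of the claim gives
$$w\cdot Y'\le w^x\cdot Y+2sR-3sR<0.$$
Using this coupling on an event of probability $t$ shows that $w$ is not feasible. □

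### 3.2 Worst-Case Lower-Bound on the Sample Complexity

We use the change-of-measure inequality of (Kaufmann *et al.* 2016, Lemma 1), which follows from the chain rule and data processing for KL. If an event $\mathcal E$ determined by the output has $\mathbb P_\nu(\mathcal E)\ge1/2$ and $\mathbb P_{\nu'}(\mathcal E)\le\delta$, then
$$\sum_k\mathbb E_\nu[T_k]\,\mathrm{KL}(\nu_k,\nu_k')\ \ge\ \ell\triangleq\tfrac12\ln\tfrac1{4\delta}.\tag{4}$$

**Theorem 5.** *Let $\tau\le1/4$, $\epsilon_\mu\le1/24$ and $0<\beta\le1/2$. Every learner that is $(\epsilon_\mu,\epsilon_\rho,\delta)$-correct for arms on $[0,1]$ has an instance on which*
$$\mathbb E[T]\ge\frac{K-1}{384}\max\Big(\frac1{\epsilon_\mu^2},\frac{\tau}{\epsilon_\rho^2}\Big)\ln\frac1{4\delta}.$$

*Proof.* We use the bound $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ on the Bernoulli divergence.

First let all arms be uniform on $\{1/2,1\}$, so that every portfolio is feasible. For all but at most one $k$, the event $\{w_k<2/3\}$ has probability at least $1/2$. Raise the probability that arm $k$ pays $1$ by $6\epsilon_\mu$. This raises its mean by $3\epsilon_\mu$ and makes that event an error. The divergence is at most $192\epsilon_\mu^2$, so (4) gives $\mathbb E[T_k]\ge\ell/(192\epsilon_\mu^2)$.

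Next let arm $1$ always pay $\beta$. Let each other arm pay $0$ with probability $\tau+\epsilon_\rho$, and $1$ otherwise. When these other arms coincide, only $\mathbf e_1$ is $(\tau+\epsilon_\rho)$-safe, so $\mathbb P(w=\mathbf e_1)\ge1-\delta$. Lower the probability that arm $k\ne1$ pays $0$ to $\tau-\epsilon_\rho/2$. This arm becomes feasible with mean at least $3/4$, and $\mathbf e_1$ becomes an error. The divergence is at most $6\epsilon_\rho^2/\tau$, so $\mathbb E[T_k]\ge\ell\tau/(6\epsilon_\rho^2)$.

Summing over $k$ in each instance completes the proof. □

Multiplying all rewards by $2\sigma$ gives the corresponding bound for $\sigma$-sub-Gaussian arms. The proof also applies to the single-arm problem.

### 3.3 Lower-Bound for Every Instance

By (3), a better portfolio can always be exhibited by changing only two arms. This lets us separate the arms in (4) while losing only a constant factor.

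**Theorem 6.** *Every learner that is $(\epsilon_\mu,\epsilon_\rho,\delta)$-correct for arms on $[0,1]$ satisfies, on every such instance $\nu$,*
$$\mathbb E_\nu[T]\ge\frac16\Big(C_\nu(\tau,2\epsilon_\mu,\epsilon_\rho)-\frac{32}{\epsilon_\mu^2}\Big)\ln\frac1{4\delta}.$$

*Proof.* Assume $\mathbb E_\nu[T]<\infty$. Let $\bar w=\mathbb E_\nu[w]$ and $M=M_\nu(\tau+\epsilon_\rho)$. Choose any positive radii with
$$\frac1{r_k}>\frac{3\,\mathbb E_\nu[T_k]}{\ell}+\frac{32\bar w_k^2}{\epsilon_\mu^2}.$$
Since $\sum_k\bar w_k^2\le1$, it suffices to show that these radii are admissible in (2).

Suppose that some $\nu'\in\prod_k\mathcal B(\nu_k,r_k)$ has $M_{\nu'}(\tau)>M+2\epsilon_\mu$. By (3), a pair with arms $a,b$ witnesses this. We may therefore assume that $\nu'_k=\nu_k$ for $k\notin\{a,b\}$.

By Pinsker's inequality, $\bar w_k|\mu_k'-\mu_k|\le\bar w_k\sqrt{r_k/2}\le\epsilon_\mu/8$. Markov's inequality then gives $\mathbb P_\nu(|\mu'_w-\mu_w|>\epsilon_\mu)\le1/4$. By Corollary 3, $\mathbb P_\nu(\mu_w>M)\le\delta$. Hence $\mathcal E=\{\mu_w'\le M+\epsilon_\mu\}$ has $\mathbb P_\nu(\mathcal E)\ge1/2$.

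Under $\nu'$, the event $\mathcal E$ is an error. So (4) gives
$$\ell\le\mathbb E_\nu[T_a]r_a+\mathbb E_\nu[T_b]r_b\le2\ell/3,$$
a contradiction. □

## 4 Algorithms

Both algorithms keep an optimistic *profile* of each arm, consisting of a number $\bar\mu_k$ and a step function $\bar q_k$. We write $\bar\mu_v$ and $\bar S_t(v)$ for the mean of a pair and the value (1), computed from the profiles. Hats denote empirical quantities.

For two given arms, the vector $(\bar q_a(u),\bar q_b(t-u))$ takes finitely many values, and each gives a linear constraint on $\lambda$. So maximizing $\bar\mu_v$ subject to $\bar S_t(v)\ge\beta$ takes time polynomial in the number of samples. Two technical lemmas are proved at the end of this section.

### 4.1 A Minimax Optimal Algorithm for Sub-Gaussian Arms

Estimating every arm accurately would cost a factor $\ln K$. Median elimination (Even-Dar *et al.* 2006) avoids this factor by ranking the arms, but here the worth of an arm depends on its partner. We instead use a bonus that *grows* with the number of samples. Accurate profiles then only improve, so every abandoned candidate can be charged to a rare estimation error. A similar saving is known for evaluating bounded-width DNF formulas with noisy queries (Kenyon and King 1994).

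Let $H=\sigma^2/\epsilon_\mu^2+\tau/\epsilon_\rho^2$ and $L=\lceil\log_{16}(2K)\rceil$. For $1\le j\le L$, set
$$\theta_j=2^{-j-2},\qquad\kappa_j=\tfrac12-3\theta_j,\qquad\delta_j=16^{-j}\delta,\qquad n_j=\big\lceil50H\theta_j^{-2}\ln(4/\delta_j)\big\rceil .$$
To bring an arm to *level* $j$, we draw $n_j$ fresh samples and replace its profile by
$$\bar\mu_k=\hat\mu_k+\kappa_j\epsilon_\mu,\qquad\bar q_k(u)=\hat q_k(u+\kappa_j\epsilon_\rho)\quad(0<u<\tau).$$
A *drop* occurs if this decreases $\bar\mu_k$, or decreases $\bar q_k(u)$ for some $u$.

> **Algorithm 1** Rising-Bonus
>
> 1. Bring every arm to level 1.
> 2. Start an epoch: choose a pair $v$ that maximizes $\bar\mu_v$ subject to $\bar S_\tau(v)\ge\beta$. If there is none, return any pair.
> 3. While an arm of $v$ is below level $L$, raise by one level an arm of $v$ whose level is lowest. If a drop occurs, go to Step 2 at once.
> 4. Return $v$.

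**Theorem 7.** *For $\sigma$-sub-Gaussian arms, with probability at least $1-\delta$, Algorithm 1 returns a pair with $S_{\tau+\epsilon_\rho}(v)\ge\beta$ and $\mu_v\ge M_\nu(\tau)-\epsilon_\mu$. In particular, it is $(\epsilon_\mu,\epsilon_\rho,\delta)$-correct. Both in expectation and with probability at least $1-\delta$,*
$$T=O\Big(K\Big(\frac{\sigma^2}{\epsilon_\mu^2}+\frac{\tau}{\epsilon_\rho^2}\Big)\ln\frac1\delta\Big),$$
*where the implied constant is universal.*

*Proof.* Imagine all samples drawn in advance, so that every arm has a profile at every level. Let $s_j=\frac12(1-2^{-j})$. Then $\kappa_j-\theta_j=s_{j-1}\ge0$ and $\kappa_j+\theta_j=s_j<1/2$. Call a level-$j$ profile *accurate* if, for all $u\in(0,\tau)$,
$$\mu_k+s_{j-1}\epsilon_\mu\le\bar\mu_k\le\mu_k+s_j\epsilon_\mu,\qquad q_k(u+s_{j-1}\epsilon_\rho)\le\bar q_k(u)\le q_k(u+s_j\epsilon_\rho).\tag{5}$$
By the sub-Gaussian tail bound and Lemma 9 with $\zeta=\theta_j\epsilon_\rho$, this fails with probability at most $\delta_j$. By (5), no drop occurs between consecutive accurate profiles.

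*Correctness.* By (3), there is a pair $v^*$ with $S_\tau(v^*)\ge\beta$ and $\mu_{v^*}\ge M_\nu(\tau)-\epsilon_\mu/2$. Consider the event that its two arms are accurate at all levels, and that all arms are accurate at level $L$. It fails with probability at most $2\sum_j\delta_j+K\delta_L<\delta$.

On this event, $v^*$ is always a candidate in Step 2, with $\bar\mu_{v^*}\ge\mu_{v^*}$. So the last epoch starts with $\bar S_\tau(v)\ge\beta$ and $\bar\mu_v\ge\mu_{v^*}$. It contains no drop, so both inequalities still hold when the arms of $v$ are at level $L$. The upper bounds in (5) now give $S_{\tau+\epsilon_\rho}(v)\ge\beta$ and $\mu_v\ge\mu_{v^*}-\epsilon_\mu/2$.

*Sample complexity.* Let $A_j=\sum_{i\le j}n_i=O(j4^jH\ln(1/\delta))$. The last epoch costs at most $2A_L$, which is $O(KH\ln(1/\delta))$ because $4^L\le4\sqrt{2K}$.

Any other epoch ends with a drop as some arm $k$ reaches some level $j\ge2$. Since the lower arm is always raised first, all promotions in that epoch were to levels at most $j$. The epoch therefore costs at most $2A_j$. Each $(k,j)$ ends at most one epoch, and does so with probability at most $\delta_{j-1}+\delta_j=17\delta_j$. The expected total cost of these epochs is at most
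$$34K\delta\sum_j16^{-j}A_j=O\big(\delta KH\ln(1/\delta)\big).$$
Adding the $Kn_1$ initial pulls gives the bound in expectation. Markov's inequality, applied to the cost of the abandoned epochs, gives it with probability $1-\delta$. □

If Step 2 is restricted to single arms, the same proof applies with the best feasible arm as benchmark. Together with Theorem 5, this shows that selecting an arm and selecting a portfolio have the same minimax order.

### 4.2 An Instance-Adaptive Algorithm for Bounded Arms

Now let the arms lie in $[0,1]$, so that $\sigma=1/2$, and let $\tau\le1/4$. Following the scheme of (Karnin 2016), we find a candidate at low confidence and then verify it. The verification pulls both arms of any pair that might be better. Its analysis uses the charging argument behind the 2-approximation of weighted vertex cover (Bar-Yehuda and Even 1981).

Put $\epsilon=\min(\epsilon_\mu,\epsilon_\rho)$, $\eta=\epsilon/32$, and
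$$n_0=\lceil\eta^{-2}\ln(K/\eta)\rceil,\quad I=\lceil K\epsilon^{-2}\ln(1/\delta)\rceil,\quad\bar n=n_0+I,\quad\gamma=\ln(60\bar n^2/\delta).$$
For an arm with $N_k$ samples, $\bar\mu_k$ and $\bar q_k(u)$ now denote the largest mean and the largest $u$-quantile over $\mathcal B(\hat\nu_k,\gamma/N_k)$. These maxima exist, since it suffices to consider laws supported on the observed values and the point $1$.

> **Algorithm 2** Pair-Cover
>
> 1. Run Algorithm 1 with risk level $\tau+\epsilon_\rho/2$, accuracies $(\epsilon_\mu/8,\epsilon_\rho/4)$ and confidence parameter $1/(8K)$. Call its output $v$.
> 2. Draw $\lceil\eta^{-2}\ln(12K/\delta)\rceil$ fresh samples from each arm of $v$. If $\hat S_{\tau+7\epsilon_\rho/8}(v)<\beta$, go to Step 5. Otherwise set $m=\hat\mu_v+7\epsilon_\mu/8$.
> 3. Discard all samples and pull each arm $n_0$ times.
> 4. Repeat $I$ times: if some pair $v'$ has $\bar S_{\tau+\eta}(v')\ge\beta$ and $\bar\mu_{v'}>m$, pull each of its two arms once; otherwise return $v$.
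> 5. Return the output of a fresh run of Algorithm 1 with parameters $\tau,\epsilon_\mu,\epsilon_\rho,\delta/3$.

**Theorem 8.** *Algorithm 2 is $(\epsilon_\mu,\epsilon_\rho,\delta)$-correct for arms on $[0,1]$. With $C^+=C_\nu(\tau+\epsilon_\rho/4,\ \epsilon_\mu/2,\ \epsilon_\rho/4)$, it satisfies*
$$\mathbb E_\nu[T]=O\Big(C^+\ln\frac1\delta+\frac1{\epsilon^2}\ln\frac1\delta+\frac K{\epsilon^2}\ln\frac K\epsilon\Big),$$
*where the implied constant is universal.*

Note that $C^+$ is exactly the complexity in Theorem 6 for risk level $\tau+\epsilon_\rho/4$ and accuracies $(\epsilon_\mu/4,\epsilon_\rho/4)$. Up to the last two terms, Algorithm 2 is thus within a constant factor, on every instance, of every learner that is correct for those parameters.

*Proof.* We use the inequality $\mathbb P(\|\hat F-F\|_\infty>\eta)\le2e^{-2n\eta^2}$ for $n$ samples (Massart 1990). We also use the fact that, for laws on $[0,1]$,
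$$F_k'\le F_k+\zeta\quad\Longrightarrow\quad\mu_k'\ge\mu_k-\zeta\ \text{ and }\ q_k'(u+\zeta)\ge q_k(u).\tag{6}$$
If this holds for both arms of a pair, then $S'_{t+2\zeta}\ge S_t$ for that pair.

*Correctness.* Except with probability $\delta/(3K)$, both empirical CDFs in Step 2 are $\eta$-accurate. By (6), passing Step 2 then implies
$$S_{\tau+\epsilon_\rho}(v)\ge\beta\qquad\text{and}\qquad m\le\mu_v+7\epsilon_\mu/8+\eta .$$
Step 5 errs with probability at most $\delta/3$. It therefore suffices to show that, except with probability $\delta/3$, Step 4 returns only if $m\ge M_\nu(\tau)-\eta$.

Fix a pair $v^*=\lambda\mathbf e_a+(1-\lambda)\mathbf e_b$ with $S_\tau(v^*)\ge\beta$ and $\mu_{v^*}\ge M_\nu(\tau)-\eta$. Let $u^*\in[0,\tau]$ be a limit point of a maximizing sequence in (1). Put $u_a=u^*+\eta/2$ and $u_b=\tau-u^*+\eta/2$. For $k\in\{a,b\}$, let $x_k=q_k(u_k-\eta/4)$ and $p_k=\nu_k([0,x_k))$. Then $p_k<u_k$ and $\lambda x_a+(1-\lambda)x_b\ge\beta$. For each such $k$ and each fixed sample size $n$, we have two bounds:

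- By (Cappé *et al.* 2013, Proposition 1), $\mathbb P(\bar\mu_k<\mu_k)\le e(n+2)e^{-\gamma}$.
- By Chernoff's bound, except with probability $e^{-\gamma}$, either $\hat p_k\le p_k$ or $\mathrm{kl}(\hat p_k,p_k)\le\gamma/n$. If $\hat p_k>p_k$, rescale $\hat\nu_k$ to have mass $p_k$ on $[0,x_k)$ and $1-p_k$ on $[x_k,1]$, using the point $1$ if the latter interval contains no sample. Either way, the ball contains a law with mass at most $p_k$ below $x_k$, so $\bar q_k(u_k)\ge x_k$.

A union bound over both arms and all $n\le\bar n$ gives failure probability at most $20\bar n^2e^{-\gamma}=\delta/3$. Otherwise, $\bar S_{\tau+\eta}(v^*)\ge\beta$ and $\bar\mu_{v^*}\ge\mu_{v^*}$ throughout Step 4, which can then return only if $m\ge\mu_{v^*}$.

*Sample complexity.* Steps 1–3 cost $O(K\epsilon^{-2}\ln(K/\epsilon)+\epsilon^{-2}\ln(1/\delta))$ in expectation. Let $\mathcal G$ be the event that the pair from Step 1 meets the guarantee of Theorem 7, and that all empirical CDFs in Steps 2 and 4 are $\eta$-accurate. Since $K\sum_{n\ge n_0}2e^{-2n\eta^2}\le2/K$, we have $\mathbb P(\mathcal G^c)\le3/K$. Step 4 costs at most $2I$, and a run of Step 5 has expected cost $O(I)$. So $\mathcal G^c$ contributes $O(I/K)$.

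On $\mathcal G$, Step 2 is passed, by (6), and
$$m-3\eta\ \ge\ M_\nu(\tau+\epsilon_\rho/2)+3\epsilon_\mu/4-4\eta\ \ge\ M_\nu(\tau+\epsilon_\rho/2)+\epsilon_\mu/2.\tag{7}$$
Let $(r_k)$ be admissible radii for $C^+$. We claim that whenever Step 4 pulls a pair $v'$, one of its arms has $N_k<4\gamma/r_k$.

Suppose not. Fix a split $u$ attaining $\bar S_{\tau+\eta}(v')$. For each arm of $v'$, apply Lemma 10 to the two laws that attain its optimistic mean and its optimistic quantile at this split. This gives laws $\tilde\nu_k\in\mathcal B(\nu_k,r_k)$. Leave the other arms unchanged. By (6), under $\tilde\nu$ the pair $v'$ has $S_{\tau+7\eta}(v')\ge\beta$ and mean greater than $m-3\eta$. Since $7\eta\le\epsilon_\rho/4$, this and (7) contradict admissibility.

Charge each iteration to an arm with $N_k<4\gamma/r_k$. Arm $k$ is charged at most $4\gamma/r_k$ times. Taking the infimum over the radii, at most $4\gamma C^+$ iterations make pulls. If Step 5 is reached on $\mathcal G$, then $I\le4\gamma C^+$, so its expected cost is also $O(\gamma C^+)$.

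Finally, $\gamma=O(\ln(1/\delta)+\ln(K/\epsilon))$. Also $C^+\le K/(2\eta^2)$, because the radii $r_k=2\eta^2$ are admissible by Pinsker's inequality, (3) and (6). The stated bound follows. □

**Lemma 9.** *Let $0<\zeta\le\tau/8$, and let $\hat q$ be the empirical quantile function of $n$ samples from a law with quantile function $q$. With probability at least $1-2\exp(-n\zeta^2/(50\tau))$, we have $q(s-\zeta)\le\hat q(s)\le q(s+\zeta)$ for all $s\in(\zeta,3\tau/2-\zeta]$.*

*Proof.* Write the samples as $q(U_i)$, with $U_i$ uniform and with empirical CDF $\hat G$. Let $s_0=3\tau/2\le3/4$. The process $(\hat G(s)-s)/(1-s)$ is a martingale on $[0,s_0]$. Applying Doob's inequality to its exponentials, and Bernstein's moment bound at $s_0$, gives
$$\mathbb P\Big(\sup_{s\le s_0}|\hat G(s)-s|\ge\zeta\Big)\le2\exp\Big(-\frac{n(\zeta/4)^2}{2(s_0+\zeta/12)}\Big)\le2\exp\Big(-\frac{n\zeta^2}{50\tau}\Big).$$
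Outside this event, $\hat G(s-\zeta)<s<\hat G(s+\zeta)$. So the $s$-quantile of $\hat G$ lies in $(s-\zeta,s+\zeta]$, and we apply $q$. □

**Lemma 10.** *Let $\nu,\hat\nu$ be laws on $[0,1]$ with $F\le\hat F+\eta$, where $0<\eta<1$. For any $\nu',\nu''\in\mathcal B(\hat\nu,r)$, there is $\tilde\nu\in\mathcal B(\nu,4r)$ with $\tilde F\le\min(F',F'')+3\eta$.*

*Proof.* Let $\psi(x)=x-1-\ln x\ge0$. For a function $G(s)=\int_0^sg$ with $g>0$ and $G(1)\le1$, define
$$D(G)=-\int_0^1\ln g=\int_0^1\psi(g)+1-G(1).$$
Let $f$ be the density, with respect to $\hat\nu$, of the absolutely continuous part of $\nu'$, and take $g_1=f\circ\hat q$. Then $D(G_1)=\mathrm{KL}(\hat\nu,\nu')\le r$ and $G_1(\hat F)\le F'$. Define $G_2$ from $\nu''$ in the same way.

Let $G(s)=\min(G_1(s),G_2(s),s)$. Its derivative $g$ equals $g_1$, $g_2$ or $1$ almost everywhere, so the second formula for $D$ gives $D(G)\le2r$.

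Next put $G_3(s)=\min(s,\eta)+G((s-\eta)_+)$. Then $G_3(1)\le1$ and $\int\psi(g_3)\le2r$. Since $\ln x\le\psi(x)+1$,
$$D(G_3)=D(G)+\int_{1-\eta}^1\ln g\le4r+\eta .$$
Let $c=\min(e^\eta,1/G_3(1))$, so that $D(cG_3)=D(G_3)-\ln c$. If $c=e^\eta$, this is at most $4r$. Otherwise it equals $\int\psi(g_3)-\psi(G_3(1))\le2r$.

Define $\tilde F(x)=cG_3(F(x))$ for $x<1$, and place the remaining mass at $1$. Let $q$ be the quantile function of $\nu$, extended by $q(1)=1$. It maps the uniform law to $\nu$. It maps the law with density $cg_3$, completed by an atom at $1$, to $\tilde\nu$. By data processing, $\mathrm{KL}(\nu,\tilde\nu)\le D(cG_3)\le4r$. Finally, for $x<1$,
$$\tilde F(x)\le G_3(F(x))+2\eta\le G(\hat F(x))+3\eta\le\min(F'(x),F''(x))+3\eta.\qquad\square$$

## 5 Discussion and Concluding Remarks

The ceiling in Corollary 3 comes from the feedback. The arms may in truth be independent, and a broad portfolio may then be much safer than any pair. But single pulls cannot distinguish this situation from the law $\pi^*$ of Theorem 2. If two arms could be observed in the same round, covariances could be estimated, and Chebyshev's inequality would certify some broad portfolios.

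Regarding tightness, Theorems 5 and 7 agree up to universal constants, which we have not tried to optimize. Theorems 6 and 8 agree in a weaker sense. They evaluate (2) at slightly different parameters, and the additive terms in Theorem 8 can dominate on easy instances or at moderate confidence. We have not determined the exact instance complexity in those regimes.

Finally, all our sample complexity bounds for portfolios use a single quantile constraint and otherwise unrestricted nonnegative weights. Proposition 4 shows that one prescribed holding already destroys exact sparsity. It leaves open whether nearly optimal portfolios remain sparse under a few such constraints, and whether the sample complexity then remains linear in $K$.
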